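# A Median Law for the Minimax Risk of Generalized Liquid Association

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized liquid association analysis estimates a sparse, low-rank moment tensor of three data modalities. Its known squared error is of order $s_1s_2s_3\log p/n$, under a lower bound on the singular values. We ask how far this can be reduced when the variables are bounded and the covariance within each modality is controlled. With no singular value condition, we determine the minimax risk up to logarithmic factors for all dimensions, sparsity levels, Tucker ranks and covariance bounds. For bounded spectra and bounded ranks, it is $s_{\min}\min(1,s_{\max}/n)$ up to logarithms, so only the median factor of the product can be removed. For bounded ranks, the bounds match up to constants under polynomial separation and sparsity conditions. When the two largest sparsity levels are tied, an additional logarithm can be unavoidable. In a rank-one example with a scalar conditioning variable and $s_0$ active variables out of $p_0\ge s_0^2$, constant error persists up to $n\asymp s_0\log p_0\log s_0/\log\log p_0$. Our estimator uses exhaustive search in general, and one singular value decomposition in the non-sparse case.

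**Key Words:** Chaining; Liquid association; Minimax lower bound; Sparse canonical correlation; Tucker decomposition.

## 1 Introduction

### 1.1 Motivation and problem formulation

Li, Zeng and Zhang (2023), hereafter LZZ, describe how the association between two modalities $X$ and $Y$ changes with a third modality $Z$. Their model is
$$
\mathrm E(XY^\top\mid Z)=\Gamma_1f(\Gamma_3^\top Z)\Gamma_2^\top, \tag{1}
$$
which they fit through the tensor $\Delta=\mathrm E(X\circ Y\circ Z)$. Suppose mode $k$ of $\Delta$ has $s_k$ active indices out of $p_k$, and write $s=s_1s_2s_3$ and $p=p_1p_2p_3$. Their Theorem 2 bounds the squared Frobenius error by a multiple of $s\log p/n$. It assumes bounded products $X_jY_l$ and sub-Gaussian coordinates of $Z$. It also uses their Assumption (A2), that the smallest nonzero singular value $\lambda$ of the matricizations of $\Delta$ satisfies $\lambda^2\gtrsim\max(1,s\log p/n)$.

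This rate charges for every entry of the active block, although a rank-one block has only about $s_1+s_2+s_3$ parameters. Strong correlation within a modality is a natural suspect, since the assumptions allow many copies of one variable. We therefore ask what happens when such correlation is excluded by a bound on the covariance spectrum.

The product does not become a sum. Two modalities can each have identity covariance and still take large values along their signal directions on the same rare event. If the association is carried by that event, few observations are informative. We show that, up to logarithms, this is the worst case.

### 1.2 Related work

For sparse tensor denoising with independent Gaussian errors, the optimal rate is additive in the sparsity levels (Zhang and Han, 2019). The same holds for Gaussian sparse canonical correlation analysis (Gao et al., 2015). For moment tensors, sharp results are available for sub-Gaussian vectors (Al-Ghattas et al., 2025; Chen and Sanz-Alonso, 2025), and under tail or moment equivalence conditions (Tang et al., 2026; Oliveira et al., 2026). Those conditions control higher moments of all linear combinations. They do not follow, with dimension-free constants, from bounded coordinates and a bounded spectrum.

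Our setting is closer to that of bounded orthonormal systems. Guédon and Rudelson (2007) studied empirical moments of one bounded vector without sparsity. We take the combination of Maurey's sampling argument and chaining from Rudelson and Vershynin (2008). Our use of an empirical $L_q$ distance is related to the weak approximations of Bourgain (2014) and Brugiapaglia et al. (2021).

Our last example builds on Błasiok et al. (2019), who used indicators of subspaces to obstruct sparse recovery from subsampled Hadamard matrices. Used directly, their idea gives a moment matrix that is not sparse. We restore exact sparsity through a random scalar from a large field and a correction too rare to appear in the sample.

### 1.3 Proposal and contributions

We analyze the global minimizer of the sparse Tucker criterion and bound its risk with no condition on $\lambda$. We then prove a lower bound, within model (1), that matches up to logarithms for all parameter values, including growing ranks. Both bounds are governed by the median of three effective dimensions. Finally, for bounded ranks, we show that $\log p$ is the only logarithm needed when the largest effective dimension is polynomially separated from the others, and that this can fail at a tie.

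Section 2 gives the assumptions and Section 3 the estimator. Section 4 states the results, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 A Covariance-Constrained Model

Write $W_1,W_2,W_3$ for the three modalities, with $W_k\in\mathbb R^{p_k}$. Let $\Delta=\mathrm E(W_1\circ W_2\circ W_3)$, with mode-$k$ matricization $\Delta_k$. Fix integers $1\le r_k\le s_k\le p_k$ and numbers $1\le\kappa_k\le s_k$. We assume the following for $k=1,2,3$.

- **(B1)** Every coordinate of $W_k$ lies in $[-1,1]$.
- **(B2)** $\mathrm E(a^\top W_k)^2\le\kappa_k\|a\|_2^2$ for every $s_k$-sparse vector $a$.
- **(B3)** $\Delta_k$ has at most $s_k$ nonzero rows and rank at most $r_k$.

When $\kappa_k=s_k$, (B2) follows from (B1). When $W_k$ is centered and its covariance has bounded spectrum, (B2) holds with $\kappa_k=O(1)$.

Define the *effective dimensions* $d_k=s_k/\kappa_k$. Since the assumptions are symmetric, we **label the modalities so that**
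$$
d_1\ge d_2\ge d_3 .
$$
Thus $d_2$ is the median, and any of the $W_k$ may be the conditioning variable $Z$. Put
$$
\rho=\min\Big\{1,\frac{r_1}{d_2},\frac{r_2}{d_2},\frac{r_3}{d_3}\Big\},\qquad L=\log(ep),\qquad \ell=\log(es).
$$
The minimax risk based on $n$ independent observations is
$$
\mathcal R_n=\inf_{\widehat\Delta}\ \sup\ \mathrm E\|\widehat\Delta-\Delta\|_F^2,
$$
where the supremum is over all laws satisfying (B1) to (B3). The letters $c$ and $C$ denote positive universal constants unless a dependence is indicated.

## 3 Sparse Tensor Estimation

Let $\widetilde\Delta=n^{-1}\sum_{i=1}^nW_{1i}\circ W_{2i}\circ W_{3i}$, and let $\mathcal T$ be the closed set of tensors satisfying (B3). We study
$$
\widehat\Delta\in\arg\min_{T\in\mathcal T}\|\widetilde\Delta-T\|_F. \tag{2}
$$
This is the sample version of the Tucker criterion of LZZ, minimized globally over row-sparse bases. It does not use $\kappa_k$ or $\lambda$.

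Its error is controlled by three norms. For a tensor $A$, let $\|A\|_{(k)}$ be the largest operator norm of the mode-$k$ matricization of a subtensor $A_{[S_1,S_2,S_3]}$, over all index sets with $|S_j|\le s_j$.

## 4 Theoretical Properties

### 4.1 Upper bounds

The main estimate needs no structure on $\Delta$. The integer $K$ is the number of scales in a chaining argument.

**Proposition 1.** *Suppose (B1) and (B2) hold, and let $\alpha_k=1/d_k+L\ell^3/n$. For every $k$ and every integer $K\ge1$,*
$$
\mathrm E\|\widetilde\Delta-\Delta\|_{(k)}^2\le CK^2\,\frac{sL}{n}\Big(\alpha_k+s_k^{1/K}\,\ell\,\min_{j\ne k}\alpha_j\Big).
$$

**Theorem 1.** *Suppose (B1) to (B3) hold, and let $\widehat\Delta$ be given by (2).*

*(a) If $n\ge d_1L\ell^3$, then $\mathrm E\|\widehat\Delta-\Delta\|_F^2\le Cs\rho L\ell^3/n$.*

*(b) If $d_1\ge s^\gamma d_2$ for some $\gamma>0$, and $n\ge d_1L$, then $\mathrm E\|\widehat\Delta-\Delta\|_F^2\le C_\gamma\, r_2sL/(nd_2)$.*

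*(c) For every $n$, $\mathrm E\|\widehat\Delta-\Delta\|_F^2\le CsL/n$. The zero estimator has error $\|\Delta\|_F^2\le s\rho/d_1$.*

Three remarks relate this theorem to the results of LZZ.

First, the leading singular subspaces of $\widehat\Delta$ estimate those of $\Delta$ with projection error at most $2\sqrt2\,\|\widehat\Delta-\Delta\|_F/\lambda$; see Lemmas 1 and 2 in the supplement of LZZ. In the setting of (a), they are therefore consistent when $\lambda^2\gg s\rho L\ell^3/n$.

Second, the proof uses one rank constraint at a time. When $s_k=p_k$ for all $k$, bound (a) is thus attained by a truncated singular value decomposition of one matricization, or by $\widetilde\Delta$ if $\rho=1$. For $p_k=m$, bounded ranks and bounded spectra, the squared error is $O\{m^2\log^4(em)/n\}$. Theorem S2 of LZZ gives $O(m^3/n^{1-b})$, for a fixed $b\in(0,1)$.

Third, $Z$ may have sub-Gaussian coordinates with a fixed parameter $\sigma$. Put $B=1+\sigma\{2\log(2pn^2s)\}^{1/2}$ and apply Proposition 1 with $Z1\{\|Z\|_\infty\le B\}/B$. With probability at least $1-1/n$, no observation is truncated. Truncation moves each entry of $\Delta$ by at most $\sigma/(n\sqrt s)$. Bound (a) therefore holds in probability with an extra factor $B^2=O\{\log(enp)\}$.

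### 4.2 Lower bounds

Define
$$
\psi=\frac{s}{d_2}\min\Big\{\frac{\log(ep_1/s_1)}{n},\frac1{d_1}\Big\}.
$$

**Theorem 2.** *The following bounds hold over laws that satisfy (B1) to (B3), have mean zero, and obey model (1) for each choice of the conditioning modality.*

*(a) For all parameter values,*
$$
\mathcal R_n\ge c\min\Big[\frac sn\Big\{\rho+\frac{\log(p_1/s_1)}{d_2}\Big\},\ \frac{s\rho}{d_1}\Big]\ge c\psi .
$$

*(b) If $d_1\ge2$, the lower bound $c\psi$ holds even among rank-one tensors with $\lambda^2\ge cs/(d_1d_2)$.*

*(c) If $p_1\ge32s_1$, then for every estimator of the mode-1 singular subspace there is a rank-one law with $\lambda^2\ge c\psi$ under which the projection error, in Frobenius norm, exceeds $1/2$ with probability at least $1/4$.*

Part (b) shows that a strong signal does not remove the obstruction. Its laws satisfy (A2), with a small enough constant lower bound on $\lambda$, once $n\gg d_1d_2\log p$. Part (c) shows that, for bounded ranks, the signal condition in the first remark is necessary up to logarithms.

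**Corollary 1 (Median law).** *Under (B1) to (B3), for all parameter values,*
$$
c\,\frac{s\rho}{\max(n,d_1)}\le\mathcal R_n\le CL\ell^3\,\frac{s\rho}{\max(n,d_1)}.
$$
*If moreover $\max_kr_k\le r$, $d_1\ge s^\gamma d_2$ and $p_1/s_1\ge p^\gamma$ for some $\gamma>0$, then, with constants depending only on $r$ and $\gamma$,*
$$
\mathcal R_n\asymp\frac{s}{d_2}\min\Big\{\frac{\log(ep)}n,\frac1{d_1}\Big\}. \tag{3}
$$

For bounded ranks and $n\ge d_1$, the corollary reads as follows. Modalities not listed have $\kappa_k=s_k$.

| Modalities with bounded spectrum | $n\mathcal R_n$, up to logarithms |
|---|---|
| None, or one | $s_1s_2s_3$ |
| Two, say $i$ and $j$ | $s_1s_2s_3/\min(s_i,s_j)$ |
| All three | $s_{\max}s_{\min}$ |

In the first row $d_2=1$. Theorems 1(c) and 2(a) then show that the rate $s\log p/n$ of LZZ is optimal up to constants, provided $p_1/s_1\ge p^\gamma$ and $n\ge d_1L$.

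### 4.3 An additional logarithm at a tie

One might expect (3) to hold without separation between $d_1$ and $d_2$. It already fails for a scalar $Z$, the setting of the application in LZZ.

**Theorem 3.** *Let $p_1=p_2=p_0$, $s_1=s_2=s_0\ge2$, $p_0\ge s_0^2$, $\kappa_1=\kappa_2=2$ and $p_3=1$, with all ranks equal to one. For every $n\ge s_0$,*
$$
\mathcal R_n\ge c\min\Big\{1,\ \frac{s_0\log p_0}{n}\cdot\frac{\log s_0}{\log(en/s_0)}\Big\}.
$$
*The bound holds within model (1), with $Z=W_3$.*

For $p_0\ge16$, the risk therefore stays bounded away from zero up to
$$
n=\frac{s_0\log p_0\,\log s_0}{\log\log p_0}.
$$
Replacing $Y$ by $ZY$ turns the example into a rank-one sparse cross-covariance problem. The sample size $s_0\log(ep_0/s_0)$ of the Gaussian theory thus does not extend to bounded vectors with bounded spectra.

## 5 Discussion

Two questions remain. The first is the exact logarithmic factor. In the setting of Theorem 3, for $n\ge s_0L\ell^3$, we only place the factor multiplying $s_0\log p_0/n$ between $1+\log s_0/\log(en/s_0)$ and $\log^3s_0$, up to constants.

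The second is computation. In the non-sparse case a spectral method is minimax up to logarithms, unlike in Gaussian tensor decomposition (Zhang and Xia, 2018). In the sparse case, (2) searches over supports. We do not claim that the iterative algorithm of LZZ, or any polynomial-time method, attains Theorem 1(a).

# Appendix

## S1 Auxiliary Lemmas

We use three standard facts (Ledoux and Talagrand, 1991).

- The first and second moments of a norm of a centered i.i.d. sum are at most a constant times those of the sum with independent standard normal multipliers.
- For a centered Gaussian vector $G$ and any norm, $\mathrm E\|G\|^2\le C(\mathrm E\|G\|)^2$.
- If $F_1,\dots,F_M$ are $\Lambda$-Lipschitz functions of a standard normal vector, then $\mathrm E\max_jF_j\le\max_j\mathrm EF_j+\Lambda\sqrt{2\log M}$.

**Lemma 1.** *Fix $x_i\in[-1,1]^{p_x}$ and $y_i\in[-1,1]^{p_y}$, $i\le n$. Let $\mathcal A$ be the set of all $t_x$-sparse vectors in the Euclidean unit ball of $\mathbb R^{p_x}$. Let $\mathcal B$ be a symmetric set of $t_y$-sparse vectors in the unit ball of $\mathbb R^{p_y}$. Suppose that*
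$$
\sup_{a\in\mathcal A}\frac1n\sum_i(a^\top x_i)^2\le\alpha t_x,\qquad
\sup_{b\in\mathcal B}\frac1n\sum_i(b^\top y_i)^2\le\beta t_y,
$$
*where $1/t_y\le\beta\le1$. Put $L'=\log(ep_xp_y)$ and $\ell'=\log(et_xt_y)$. For independent standard normal $g_i$ and any integer $K\ge1$,*
$$
\mathrm E\sup_{a\in\mathcal A,\,b\in\mathcal B}\frac1{\sqrt n}\sum_ig_i(a^\top x_i)(b^\top y_i)
\le CK\sqrt{t_xt_yL'}\Big(\sqrt\alpha+t_x^{1/(2K)}\sqrt{\beta\ell'}\Big).
$$

**Proof of Lemma 1:** Define the seminorms
$$
F(h)=\sup_{b\in\mathcal B}\frac1{\sqrt n}\sum_ig_i(h^\top x_i)(b^\top y_i),\qquad
[h]_q=\Big(\frac1n\sum_i|h^\top x_i|^q\Big)^{1/q},
$$
and take $q=4\ell'$.

*Step 1: finite sets.* Since $\|b\|_1\le\sqrt{t_y}$, $F(h)$ is at most $\sqrt{t_y}$ times the largest absolute value of $p_y$ centered normal variables. Each has variance at most $[h]_2^2$. Hence $\mathrm EF(h)\le C\sqrt{t_yL'}\,[h]_2$.

Let $1/q+1/q'=1/2$. Using $|b^\top y_i|\le\sqrt{t_y}$ and the second moment bound,
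$$
\Big(\frac1n\sum_i|b^\top y_i|^{q'}\Big)^{1/q'}\le\sqrt{t_y}\,\beta^{1/2-1/q}\le e^{1/4}\sqrt{\beta t_y}.
$$
By Hölder's inequality, $F(h)$ is Lipschitz in $g$ with constant $e^{1/4}\sqrt{\beta t_y}\,[h]_q$. Thus, for a finite set $H$,
$$
\mathrm E\max_{h\in H}F(h)\le C\sqrt{t_yL'}\max_{h\in H}[h]_2+C\sqrt{\beta t_y\log|H|}\,\max_{h\in H}[h]_q. \tag{S1}
$$

*Step 2: nets.* Every $a\in\mathcal A$ has $\|a\|_1\le\sqrt{t_x}$, so it is the mean of a random vector with values in $\{0,\pm\sqrt{t_x}e_1,\dots,\pm\sqrt{t_x}e_{p_x}\}$. Let $\bar a$ be the average of $M$ independent copies. Hoeffding's inequality, applied for each $i$, gives
$$
\mathrm E[\bar a-a]_q^q\le(Cqt_x/M)^{q/2}.
$$
There are at most $(2p_x+1)^M$ possible averages. Moving centers into $\mathcal A$ at most doubles the covering radius. So for $0<\epsilon\le\sqrt{t_x}$, the set $\mathcal A$ contains an $\epsilon$-net for $[\cdot]_q$ whose log-cardinality is at most
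$$
C\ell't_xL'/\epsilon^2. \tag{S2}
$$

Also let $N_*$ be the union of Euclidean $1/2$-nets of the unit balls of all $t_x$-dimensional coordinate subspaces. We may take $|N_*|\le(5p_x)^{t_x}$. As $F$ is a seminorm, $\sup_{\mathcal A}F\le2\max_{N_*}F$.

*Step 3: chaining.* Put $\epsilon_j=t_x^{(1-j/K)/2}$ for $0\le j\le K$. Let $N_0=\{0\}$, which is an $\epsilon_0$-net. For $0<j<K$, let $N_j$ be an $\epsilon_j$-net from Step 2, and let $N_K=N_*$. Every $N_j$ satisfies (S2) with $\epsilon=\epsilon_j$.

For $a\in N_*$, let $\pi_K(a)=a$, and let $\pi_j(a)$ be a nearest point of $N_j$ for $j<K$. The increment $h=\pi_j(a)-\pi_{j-1}(a)$ satisfies
$$
[h]_2\le2\sqrt{\alpha t_x},\qquad[h]_q\le2\epsilon_{j-1},
$$
and takes at most $|N_j||N_{j-1}|$ values. By (S1) and (S2), the expected maximum of $F$ over these values is at most
$$
C\sqrt{t_xt_yL'}\Big(\sqrt\alpha+\frac{\epsilon_{j-1}}{\epsilon_j}\sqrt{\beta\ell'}\Big).
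$$
Since $\epsilon_{j-1}/\epsilon_j=t_x^{1/(2K)}$, summing over $j=1,\dots,K$ proves the lemma. □

**Lemma 2.** *There is a universal $C_0\ge1$ with the following property. For integers $1\le m\le t\le N$, there are $M\ge2$ matrices $U\in\mathbb R^{m\times N}$ such that:*

*(a) each has $t$ columns with entries $\pm1$, all other columns zero, and operator norm at most $C_0\sqrt t$;*

*(b) distinct matrices satisfy $\|U-U'\|_F^2\ge mt$;*

*(c) $\log M\ge ct\{m+\log(N/t)\}$.*

**Proof of Lemma 2:** We take the larger of two families.

For a suitable $C_0$, at least half of all $m\times t$ sign matrices have norm at most $C_0\sqrt t$ (Vershynin, 2018, Theorem 4.4.5). A Hamming ball of radius $mt/4$ contains at most a fraction $e^{-mt/8}$ of all sign matrices. Greedy selection, starting from a pair $\pm U$, gives $\max(2,e^{mt/8}/2)$ or more matrices satisfying (a) and (b) on a fixed support.

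For the second family, fix one such $m\times t$ matrix. Form $t$ disjoint groups of $Q=\lfloor N/t\rfloor$ positions, and put its $j$th column at one position of group $j$. At most $2^tQ^{t/2}$ placements differ from a given one in $t/2$ or fewer groups. Greedy selection gives at least $(Q/4)^{t/2}$ placements that differ pairwise in more than $t/2$ groups. These also satisfy (a) and (b). □

**Lemma 3.** *Let $M\ge2$, and suppose $n\,\mathrm{KL}(P_j\|P_0)\le(\log M)/10$ for $j=1,\dots,M$. Any rule that identifies $j$ from $n$ observations errs with probability at least $1/4$ under some $P_j$.*

**Proof of Lemma 3:** For $M\ge4$, use Fano's inequality. For $M\le3$, Pinsker's inequality bounds the total variation distance between $P_1^n$ and $P_2^n$ by $\{(\log3)/5\}^{1/2}<1/2$. □

## S2 Proofs

### S2.1 Proof of Proposition 1

Let $\mathcal A_k$ be the set of $s_k$-sparse vectors in the unit ball, and define
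$$
A_k=\frac1{s_k}\max\Big\{1,\ \sup_{a\in\mathcal A_k}\frac1n\sum_i(a^\top W_{ki})^2\Big\}\in[1/s_k,1].
$$

**Step 1:** We show that $\mathrm EA_k\le C\alpha_k$. By (B2),
$$
A_k\le\frac1{d_k}+\frac1{s_k}\sup_{a\in\mathcal A_k}\Big|\frac1n\sum_i(a^\top W_{ki})^2-\mathrm E(a^\top W_k)^2\Big|.
$$
Introduce Gaussian multipliers and condition on the data. Apply Lemma 1 with $x_i=y_i=W_{ki}$, $\mathcal B=\mathcal A_k$, $\alpha=\beta=A_k$ and $\lceil\ell\rceil$ scales. With Jensen's inequality, this gives
$$
\mathrm EA_k\le1/d_k+C(L\ell^3\,\mathrm EA_k/n)^{1/2}.
$$
Solving for $\mathrm EA_k$ proves the claim.

**Step 2:** Let $j,j'$ be the two modes other than $k$. Take $x_i=W_{ki}$ and $y_i=W_{ji}\otimes W_{j'i}$. Let $\mathcal B$ consist of the matrices $B$ with $\|B\|_F\le1$ that are supported on an $s_j\times s_{j'}$ block. By the Cauchy–Schwarz inequality, and the definition of $A_{j'}$ applied to each row of $B$,
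$$
\frac1n\sum_i(W_{ji}^\top BW_{j'i})^2\le\frac{s_j}n\sum_i\|BW_{j'i}\|_2^2\le s_js_{j'}A_{j'}.
$$
The same holds with $j$ and $j'$ exchanged. So Lemma 1 applies with $t_xt_y=s$, $\alpha=A_k$ and $\beta=\min(A_j,A_{j'})$. Its supremum equals $\|G\|_{(k)}$, where $G=n^{-1/2}\sum_ig_iW_{1i}\circ W_{2i}\circ W_{3i}$. Gaussian moment comparison gives
$$
\mathrm E\big(\|G\|_{(k)}^2\mid\text{data}\big)\le CK^2sL\big\{A_k+s_k^{1/K}\ell\min(A_j,A_{j'})\big\}.
$$
Finally, $\mathrm E\|\widetilde\Delta-\Delta\|_{(k)}^2\le C\,\mathrm E\|G\|_{(k)}^2/n$. Taking expectations and using Step 1 proves the proposition. □

### S2.2 Proof of Theorem 1

Put $D=\widetilde\Delta-\Delta$ and $H=\widehat\Delta-\Delta$. By (2), $\|H\|_F^2\le2\langle D,H\rangle$. The matricization $H_k$ has rank at most $2r_k$. The tensor $H$ has at most $2s$ nonzero entries. It is supported on a block with sides at most $2s_j$, which splits into at most eight blocks with sides at most $s_j$. By the duality of the nuclear and operator norms, and of the $\ell_1$ and maximum norms,
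$$
\|H\|_F^2\le Cr_k\|D\|_{(k)}^2\quad(k=1,2,3),\qquad\|H\|_F^2\le8s\|D\|_{\max}^2. \tag{S3}
$$

We begin with (c). Hoeffding's inequality gives $\mathrm E\|D\|_{\max}^2\le CL/n$, which proves the first claim. For the second, apply the Cauchy–Schwarz inequality and the population version of the first display in Step 2 above:
$$
\|\Delta_k\|_{\rm op}^2\le\frac{s}{d_k\max_{j\ne k}d_j}=\frac{s}{d_1\min(d_k,d_2)}.
$$
Also, each of the at most $s_2s_3$ nonzero mode-1 fibers has squared norm at most $\kappa_1$, by (B1) and (B2). So $\|\Delta\|_F^2\le s/d_1$. Together with $\|\Delta\|_F^2\le r_k\|\Delta_k\|_{\rm op}^2$, this gives $\|\Delta\|_F^2\le s\rho/d_1$.

For (a), the condition on $n$ gives $\alpha_k\le2/d_k$. Proposition 1 with $K=\lceil\ell\rceil$ yields
$$
\mathrm E\|D\|_{(k)}^2\le\frac{CsL\ell^3}{n\min(d_k,d_2)}.
$$
Now take the best of the four bounds in (S3).

For (b), we have $\alpha_1\le2\ell^3/d_1$ and $\alpha_2\le1/d_2+\ell^3/d_1$. Use Proposition 1 with $k=2$ and $K=\lceil2/\gamma\rceil$:
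$$
\mathrm E\|D\|_{(2)}^2\le C_\gamma\frac{sL}n\Big(\frac1{d_2}+\frac{s^{\gamma/2}\ell^4}{d_1}\Big)\le C_\gamma'\frac{sL}{nd_2}.
$$
The last step uses $d_1\ge s^\gamma d_2$ and $\ell^4\le C_\gamma s^{\gamma/2}$. Apply (S3) with $k=2$. □

### S2.3 Proof of Theorem 2

**Step 1: construction.** Let $\delta_k$ be the largest power of two not exceeding $d_k$, and let $b_k=\lfloor\kappa_k\rfloor$. Then $s_k/4\le\delta_kb_k\le s_k$. Put
$$
m=\min(\delta_2,\,r_1,\,r_2,\,r_3\delta_2/\delta_3),\qquad N=\lfloor p_1/b_1\rfloor.
$$
Then $m\asymp\rho d_2$, $m\le\delta_1\le N$, and $N/\delta_1\ge p_1/(2s_1)$.

For $k=2,3$, take the rows of a Hadamard matrix of order $\delta_k$ and repeat every entry $b_k$ times. Call the resulting orthogonal sign vectors $h_{k,1},\dots,h_{k,\delta_k}$. Let $\pi(j)=\lceil j\delta_3/\delta_2\rceil$.

Let $\mu\in[-1/2,1/2]^{m\times N}$ have at most $\delta_1$ nonzero columns, with $\|\mu\|_{\rm op}^2\le\delta_2$. Denote its rows by $\mu_j$, and set $\mu_j=0$ for $j>m$. Draw $J$ uniformly from $\{1,\dots,\delta_2\}$, and independent uniform signs $\varepsilon_2,\varepsilon_3$. Given these, draw $\xi\in\{\pm1\}^N$ with independent coordinates and mean $\varepsilon_2\varepsilon_3\mu_J$. Set
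$$
W_1=2^{-1/2}\,\xi\otimes1_{b_1},\qquad W_2=\varepsilon_2h_{2,J},\qquad W_3=\varepsilon_3h_{3,\pi(J)}.
$$
Fill any unused coordinates with independent uniform signs. Call this law $P_\mu$.

**Step 2: the assumptions.** All variables are centered, and (B1) holds. Both $J$ and $\pi(J)$ are uniform, so the covariance of $W_k$ has norm $b_k$ for $k=2,3$. Moreover,
$$
\mathrm E\xi\xi^\top\preceq I+\mu^\top\mu/\delta_2\preceq2I.
$$
Hence (B2) holds. The moment tensor is
$$
\Delta_\mu=\frac1{\sqrt2\,\delta_2}\sum_{j\le m}(\mu_j\otimes1_{b_1})\circ h_{2,j}\circ h_{3,\pi(j)}.
$$
Its ranks are at most $m$, $m$ and $\pi(m)\le r_3$, and its supports have size at most $\delta_kb_k$. So (B3) holds.

To check model (1), we condition on each modality in turn.

- Given $W_2$, the mean of $W_1W_3^\top$ is $2^{-1/2}\varepsilon_2(\mu_J\otimes1_{b_1})h_{3,\pi(J)}^\top$. This is a function of $(h_{2,j}^\top W_2)_{j\le m}$.
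- Given $W_3$, the mean of $W_1W_2^\top$ is a fixed multiple of $\varepsilon_3\sum_{j:\pi(j)=\pi(J)}(\mu_j\otimes1_{b_1})h_{2,j}^\top$. This is a function of $(h_{3,l}^\top W_3)_{l\le\pi(m)}$.
- Given $W_1$, the mean of $W_2W_3^\top$ is $\sum_{j\le m}\mathrm E(\varepsilon_2\varepsilon_31\{J=j\}\mid\xi)\,h_{2,j}h_{3,\pi(j)}^\top$. By Bayes' rule, it depends on $\xi$ only through the $m$ linear forms $\sum_l\operatorname{artanh}(\mu_{jl})\xi_l$.

In each case, (1) holds with a basis for $W_k$ that has at most $r_k$ columns and $s_k$ nonzero rows.

**Step 3: distance and divergence.** Orthogonality of the $h_{2,j}$ gives
$$
\|\Delta_\mu-\Delta_{\mu'}\|_F^2\asymp\frac{s}{\delta_1\delta_2^2}\|\mu-\mu'\|_F^2. \tag{S4}
$$
A sign with mean $x$ has divergence at most $x^2$ from a uniform sign. Suppose $\mu^0$ is obtained from $\mu$ by setting some columns to zero. Revealing $(J,\varepsilon_2,\varepsilon_3)$ then gives
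$$
\mathrm{KL}(P_\mu\|P_{\mu^0})\le\|\mu-\mu^0\|_F^2/\delta_2. \tag{S5}
$$

**Step 4: the three statements.** For (a), take the matrices $U$ of Lemma 2 with $t=\delta_1$. Set $\mu=\theta U$, where
$$
\theta^2=\min\Big\{\theta_0^2,\ \frac{\delta_2\log M}{10nm\delta_1}\Big\},\qquad\theta_0^2=\frac{\delta_2}{4C_0^2\delta_1}.
$$
These $\mu$ meet the conditions of Step 1. By (S5) with $\mu^0=0$, Lemma 3 applies. By (S4), the squared distance between any two of the tensors is at least
$$
\frac{c\,s\theta^2m}{\delta_2^2}\ge c'\min\Big[\frac{sm}{\delta_1\delta_2},\ \frac{s\{m+\log(N/\delta_1)\}}{n\delta_2}\Big].
$$
An estimate within half of the minimum distance identifies $U$. This proves the first inequality in (a), and the second follows from $\rho\ge1/d_2$.

For (b), take $m=1$ and $t=\delta_1/2$. Let $\mu=(\theta_01_t^\top,\theta U)$, where $U$ ranges over the family of Lemma 2 on the remaining $N-t$ columns and $\theta$ is defined as before. Use $\mu^0=(\theta_01_t^\top,0)$ in (S5). Since $(N-t)/t\ge N/\delta_1$, the same calculation gives the bound $c\psi$. By (S4),
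$$
\lambda^2=\|\Delta_\mu\|_F^2\ge c\,s\theta_0^2/\delta_2^2\ge c's/(d_1d_2).
$$

For (c), take $m=1$, $t=\delta_1$ and $\mu=\theta U$, using only the second family in the proof of Lemma 2. Since $N/t\ge16$, we have $\log M\ge ct\log(ep_1/s_1)$, and so $\lambda^2\ge c\psi$. Distinct vectors $U/\sqrt t$ have inner product in $[0,1/2]$. Their projections are thus at Frobenius distance at least $\sqrt{3/2}>1$, and Lemma 3 gives the claim. □

### S2.4 Proof of Corollary 1

The lower bounds follow from Theorem 2(a). For the general upper bound, use Theorem 1(a) when $n\ge d_1L\ell^3$ and the zero estimator otherwise. For (3), use Theorem 1(b) when $n\ge d_1L$ and the zero estimator otherwise, noting that $\rho\le r/d_2$. □

### S2.5 Proof of Theorem 3

Let $t$ be the largest power of two not exceeding $s_0$. Let $q$ be the smallest power of two with $q\ge16n/s_0$. If $q>t$, then $n/s_0>s_0/64$, so $\log s_0\le C\log(en/s_0)$ and Theorem 2(a) suffices. Assume from now on that $q\le t$.

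**Step 1: the hypotheses.** Put
$$
\nu=\Big\lfloor\frac{\log t}{\log q}\Big\rfloor,\qquad\nu'=\Big\lfloor\frac{\log(p_0/t)}{\log q}\Big\rfloor,\qquad b=t/q^\nu.
$$
Both $\nu$ and $\nu'$ are at least one, and $b$ is a power of two. Let $G=\mathbb F_q^{\nu+\nu'}$. Index coordinates of both $X$ and $Y$ by $G\times\{1,\dots,b\}$, which has at most $p_0$ elements. Any further coordinates are independent uniform signs.

The hypotheses are the $\nu$-dimensional subspaces $V\subset G$. Counting graphs of linear maps shows that their number $M$ is at least $q^{\nu\nu'}$. Therefore
$$
\log M\ge\frac{\log t\,\log(p_0/t)}{4\log q}\ge\frac{c\log s_0\,\log p_0}{\log(en/s_0)}. \tag{S6}
$$
Let $u_V$ be $t^{-1/2}$ times the indicator of $V\times\{1,\dots,b\}$. It is a $t$-sparse unit vector, and $0\le u_V^\top u_{V'}\le1/q$ for $V\ne V'$.

**Step 2: a nearly sparse law.** Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Let $h_1,\dots,h_b$ be the rows of a Hadamard matrix with $h_1=1_b$. Independently and uniformly, draw $a\in G$, $\tau\in\mathbb F_q\setminus\{0\}$, $J\in\{1,\dots,b\}$, and signs $\varepsilon$ and $Z$.

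The event $A_V=\{a\in V^\perp,\,J=1\}$ has probability $1/t$. For $\theta\in[0,1]$, draw a sign $\varepsilon'$ with conditional mean $\theta\varepsilon Z1_{A_V}$. Set
$$
X_{x,l}=\varepsilon\,\chi(a^\top x)h_J(l),\qquad Y_{y,l}=\varepsilon'\chi(\tau a^\top y)h_J(l).
$$
Call this law $Q_V$. Both $X$ and $Y$ have identity covariance. Let $Q_0$ be the law for $\theta=0$, which does not depend on $V$. Then
$$
\mathrm{KL}(Q_V\|Q_0)\le\theta^2/t. \tag{S7}
$$

The average of $\chi(a^\top z)$ over $a\in V^\perp$ is $1\{z\in V\}$. Hence
$$
\mathrm E_{Q_V}(X_{x,l}Y_{y,l'}\mid Z)=\frac{\theta Z}t\,\mathbb P(x+\tau y\in V). \tag{S8}
$$
For $x,y\notin V$, write $x\sim y$ if they span the same line in $G/V$. The probability in (S8) equals $1$ if $x,y\in V$. It equals $1/(q-1)$ if $x\sim y$, and it is zero in all other cases.

**Step 3: a rare correction.** The relation $\sim$ divides the coordinates $(x,l)$ with $x\notin V$ into classes of size $(q-1)t$. Define a law $R_V$ as follows. Draw a uniform sign $Z$ and an independent uniform sign $\zeta$ for each class. On that class, set all coordinates of $X$ to $\zeta$ and all coordinates of $Y$ to $-Z\zeta$. All remaining coordinates of $X$ and $Y$ are independent uniform signs. Then
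$$
\mathrm E_{R_V}(X_{x,l}Y_{y,l'}\mid Z)=-Z\,1\{x\sim y\}.
$$
Define
$$
P_V=(1-\eta)Q_V+\eta R_V,\qquad\frac{\eta}{1-\eta}=\frac{\theta}{(q-1)t}.
$$
Since $Z$ has the same law under both components, the entries with $x\sim y$ cancel exactly:
$$
\mathrm E_{P_V}(XY^\top\mid Z)=(1-\eta)\theta\,Z\,u_Vu_V^\top.
$$
So model (1) holds, and $\Delta_V=(1-\eta)\theta u_Vu_V^\top$ satisfies (B3). All coordinates are uniform signs. The covariance eigenvalues of $X$ and of $Y$ are at most $1+\eta(q-1)t\le2$. Thus (B1) and (B2) hold.

**Step 4: indistinguishability.** Take $\theta^2=\min\{1,t\log M/(10n)\}$. By (S7) and Lemma 3, every rule for identifying $V$ errs with probability at least $1/4$ under some $Q_V^n$. The total variation distance between $P_V^n$ and $Q_V^n$ is at most
$$
n\eta\le\frac{n}{(q-1)t}\le\frac{q}{8(q-1)}\le\frac2{15}.
$$
The error probability under the corresponding $P_V^n$ therefore exceeds $1/10$.

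For $V\ne V'$, since $\eta\le1/240$ and $q\ge16$,
$$
\|\Delta_V-\Delta_{V'}\|_F^2\ge2(1-\eta)^2\theta^2(1-q^{-2})\ge\theta^2.
$$
Hence $\mathcal R_n\ge\theta^2/40$, and (S6) gives the stated bound. □
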